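# Flow-Ordered EEE Coalescing: Scheduling and Bounds for Poisson Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frame coalescing lets an Energy Efficient Ethernet (EEE) interface trade delay for sleep. When frames leave in arrival order, a target average delay $\tau$ buys sleeping periods of about $2\tau$. This paper determines how much longer they can be if order must be kept only within each flow. We consider independent Poisson flows with bounded frame sizes, a fixed total load $\rho$ and large $\tau$. We give an explicit limit that no causal controller exceeds by more than $O(\sqrt\tau)$, and a coalescer that comes within $O(\tau^{3/4})$ of it, uniformly in the number of flows. The largest possible improvement over $2\tau$ is asymptotically the factor

$$G=\left(\frac{\sqrt r+\sqrt{1-\rho}}{1+\sqrt{r(1-\rho)}}\right)^2,$$

where $r$ is the ratio of the largest to the smallest frame size. Two flows suffice to attain it. For $F$ statistically identical flows with variable sizes and $1\ll F\ll\tau$, the gain is of order $\sqrt{F\tau}$, and we find its coefficient.

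## I. Introduction

EEE interfaces save power in a low power idle (LPI) mode. Since each visit to this mode requires two costly transitions, coalescers hold frames back so that visits are few and long. The acceptable queuing delay then determines how much energy can be saved.

Herrería-Alonso, Rodríguez-Pérez, Fernández-Veiga and López-García [1] derived an upper bound of the form $2\tau+O(1)$ on the average sleeping period under a target average delay $\tau$. Timers and counters come close to it, and the authors concluded that more elaborate techniques have little to offer at moderate targets. Their derivation takes the waiting time of a frame to be independent of its length, as it is with a timer or a counter and first-in first-out (FIFO) service. However, order usually matters only among frames of the same flow. Coalescing also builds the long queues in which the order of service has a large effect.

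This paper finds the limit when only the order within flows is imposed. The difficulty is that a short frame can be reached only by sending its predecessors, and each arrival may change which predecessors are worth sending. For independent Poisson flows with bounded sizes and large $\tau$, we show that a fixed sleeping time and a greedy scheduler are optimal to first order among all causal controllers. We then obtain the sharp factor $G$ and a square-root law for identical flows.

Section II reviews earlier work and Sect. III sets up the model. The coalescer is analyzed in Sect. IV, and the matching bound is proved in Sect. V. Section VI evaluates the limit. Sections VII and VIII give recommendations and conclusions.

## II. Related Work

### A. EEE Coalescing

Coalescing is described in [2], and the energy and delay of timers and counters are modeled in [3], [4]. The bound in [1] builds on [3]. Optimal switching of an M/G/1 server is classical when the order of service plays no role in the cost [5], [6]. Order is likewise immaterial in recent work on Poisson batching with instantaneous service [7].

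### B. Scheduling and Vacation Models

Kella and Yechiali [8] computed the delays of static priorities in queues with vacations. Their formula already gives the delay of our coalescer when every flow has a constant frame size. It does not bound other sleep controllers or cover flows of mixed sizes.

Our scheduler is the classical ratio rule for chains of jobs [9], [10], which is optimal when all jobs are present at the start. We also use the Kac–Spitzer identity [11], the ancestral lines of Fuhrmann and Cooper [12], and a Lagrangian relaxation in the spirit of Whittle [13]. To our knowledge, the limit for general flows, the bound over all causal controllers, the factor $G$ and the square-root law are new.

## III. Energy Consumption and Delay Models

There are $F$ independent flows. Flow $f$ is Poisson with rate $\lambda_f$. Its frames have i.i.d. transmission times, called *sizes*, which are independent of the arrival times, lie in $[a,b]$ with $a>0$, and have mean $\bar S_f$. Put

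$$\rho_f=\lambda_f\bar S_f,\qquad \lambda=\sum_f\lambda_f,\qquad \rho=\sum_f\rho_f\in(0,1),\qquad r=b/a.$$

A *causal controller* knows these statistics and all past arrivals, including their sizes. It may randomize, stay awake without transmitting, or sleep with a nonempty buffer. It cannot interrupt a transmission, and it must send each flow in order. The buffer is unbounded and initially empty.

Let $\Delta=T_{\rm s}+T_{\rm w}>0$ be the total duration of the two transitions. Unless stated otherwise, implicit constants depend only on $\rho,a,b,\Delta$. Note that $\rho/b\le\lambda\le\rho/a$.

### A. Energy Consumption

A *vacation* is a sleeping period together with its two transitions. Let $\ell$ be the limit inferior of the expected fraction of $[0,t]$ spent in LPI. As in [1], transitions draw full power and LPI draws a fraction $\varphi_{\rm off}$ of it. The normalized consumption is thus $\varphi=1-(1-\varphi_{\rm off})\ell$.

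If all the time without transmissions is spent in vacations of average length $V$, then

$$\ell=(1-\rho)(1-\Delta/V).\tag{1}$$

The consumption in excess of an ideal interface with $\Delta=0$ is therefore proportional to $1/V$.

### B. Average Queuing Delay

Let $Q(t)$ be the number of waiting frames. In accordance with Little's law, set

$$\overline W=\limsup_{t\to\infty}\frac1{\lambda t}\,E\int_0^tQ(u)\,du.$$

The best sleeping time $T^*_{\rm off}(\tau)$ is the supremum of $V-\Delta$ over all $V$ for which some causal controller has $\overline W\le\tau$ and an LPI fraction at least that in (1).

Let $N_f(t)$ count the arrivals of flow $f$ in $[0,t]$. Let $\Sigma_f(k)$ be the total size of its first $k$ frames, and put $X_f(t)=\Sigma_f(N_f(t))$. Sums over flows are denoted by $N(t)$ and $X(t)$. For a price $\eta\in[0,1/a]$, define

$$Z_f(k)=k-\eta\Sigma_f(k),\qquad \hat\psi(t,\eta)=\sum_f\max_{0\le k\le N_f(t)}Z_f(k).$$

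Suppose that by time $t$ the first $k_f$ frames of each flow have been sent, using at most $w$ units of transmission time. Then $\sum_fk_f\le\eta w+\hat\psi(t,\eta)$. The number of frames still present is therefore at least

$$\hat q(t,w)=N(t)-\min_\eta\,[\eta w+\hat\psi(t,\eta)].\tag{2}$$

Let $\kappa_f(t,\eta)$ be the first maximizer of $Z_f$ on $[0,N_f(t)]$, and put $\hat R(t,\eta)=\sum_f\Sigma_f(\kappa_f(t,\eta))$. This is minus the right derivative of $\hat\psi$ in $\eta$. It is nonincreasing in $\eta$ and nondecreasing in $t$. Write $\psi=E\hat\psi$ and $R=E\hat R$.

The Kac–Spitzer identity [11] states that a random walk with integrable i.i.d. steps and $Z(0)=0$ satisfies

$$E\max_{0\le k\le n}Z(k)=\sum_{k=1}^n\frac{E[Z(k)^+]}{k}.$$

Since $P(N_f(t)\ge k)/k=\int_0^tP(N_f(u)=k)\,du/u$, it gives

$$\psi(t,\eta)=\sum_f\int_0^tE\big[(N_f(u)-\eta X_f(u))^+\big]\frac{du}u.$$

Taking right derivatives,

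$$R(t,\eta)=\sum_f\int_0^tE\big[X_f(u);\,N_f(u)>\eta X_f(u)\big]\frac{du}u,\qquad\text{so}\qquad 0\le\partial_tR\le\rho.\tag{3}$$

The last inequality is what makes a causal scheduler possible. One arrival can move $\kappa_f$ past many older frames, but on average this work appears more slowly than the link can send it.

Replacing $N$ and $\hat\psi$ in (2) by their means, and using $\psi(t,0)=\lambda t$, we get

$$q(t,w)=\lambda t-\min_\eta[\eta w+\psi(t,\eta)]=\int_0^{1/a}(R(t,\eta)-w)^+\,d\eta.$$

The limit will be expressed through

$$c(v)=\int_0^{v/(1-\rho)}q\big(t,(t-v)^+\big)\,dt,\qquad \mathcal W(v)=\frac{(1-\rho)\,c(v)}{\lambda v}.\tag{4}$$

The integrand vanishes beyond the upper endpoint, because $R\le\rho t$.

**Lemma 1.** *The function $c$ is convex and differentiable, with $c(0)=0$ and $0\le c'(v)=O(v)$. Moreover, $\mathcal W(v)-av/(2b)$ is nondecreasing. Hence $\mathcal W(V_\tau)=\tau$ has a unique solution, and $V_\tau=\Theta(\tau)$.*

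*Proof.* By (3), the equation $B=R(v+B,\eta)$ has a unique root. The root is Lipschitz and nondecreasing in $v$. It is at most $\rho v/(1-\rho)$, with equality for $\eta<1/b$.

Price $\eta$ contributes $\int_0^{v+B}R(t,\eta)\,dt-B^2/2$ to $c(v)$, and this has derivative $B$ in $v$. The claims about $c$ follow. Also, $c(v)-\rho v^2/(2b(1-\rho))$ is convex and vanishes at zero, so its ratio to $v$ is nondecreasing. Finally, $\rho/\lambda\ge a$. ∎

### C. Fluctuations

The following consequence of chaining gives estimates that do not depend on $F$.

**Lemma 2.** *Let $g_f$ be independent right-continuous random functions on an interval. Suppose that $M_f$ bounds both $\sup|g_f|$ and the total variation of $g_f$. Then, for $p=2,4$ and an absolute constant $C$,*

$$\Big\|\sup\Big|\sum_f(g_f-Eg_f)\Big|\Big\|_p\le C\,\Big\|\Big(\sum_fM_f^2\Big)^{1/2}\Big\|_p.$$

*Proof.* Symmetrize with independent signs and condition on everything but the signs. The resulting process is sub-Gaussian for the metric

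$$d(x,y)^2=\sum_f(g_f(x)-g_f(y))^2\le\sum_fM_f\,{\rm TV}_{[x,y]}(g_f).$$

The right side is additive over intervals and totals at most $M^2=\sum_fM_f^2$. Thus $O(\epsilon^{-2})$ sets of diameter $\epsilon M$ cover the domain. Dudley's entropy bound [14, Sects. 2.2–2.3] shows that the conditional $L^p$ norm of the supremum is $O(M)$. ∎

Call a flow *variable* if its frame size is not constant. Define

$$\delta(t)=\sup_{w\ge0}|\hat q(t,w)-q(t,w)|,$$

$$U(t)=b+\max_{f\text{ variable}}X_f(t)+\sup_{\eta,\;s\le t}\big[\hat R(t,\eta)-\hat R(s,\eta)-(t-s)\big],$$

where an empty maximum is zero.

**Lemma 3.**

*(a) $E\delta(t)=O(\sqrt t)$.*

*(b) Let $1\le K\le V$, and suppose that $\lambda_fV\le K$ for every variable flow. Then $EU(t)=O(\sqrt{KV})$ for $t\le2V/(1-\rho)$.*

*Proof.* (a) Take

$$g_f(\eta)=\max_{u\le t}[N_f(u)-\eta X_f(u)]-t(\lambda_f-\eta\rho_f)^+.$$

Then $|g_f|\le H_f$, where

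$$H_f=\sup_{u\le t}|N_f(u)-\lambda_fu|+a^{-1}\sup_{u\le t}|X_f(u)-\rho_fu|.$$

For $\eta\ge\lambda_f/\rho_f$, the function $g_f$ is nonincreasing. For smaller $\eta$, its slope is at least $\rho_ft-X_f(t)\ge-aH_f$. Its total variation is therefore at most $6H_f$.

Doob's inequality gives $EH_f^2=O(\lambda_ft)$, so Lemma 2 gives $E\sup_\eta|\hat\psi-\psi|=O(\sqrt t)$. Since $N(t)=\hat\psi(t,0)$, we have $\delta(t)\le2\sup_\eta|\hat\psi-\psi|$.

(b) Put $h=\sqrt{KV}$ and $D(u)=\sup_\eta|\hat R(u,\eta)-R(u,\eta)|$ for $u\le t$. A variable flow contributes to $\hat R$ a monotone function bounded by $M_f=X_f(u)$. Any other flow contributes, after centering, a single step of height $M_f=|X_f(u)-\rho_fu|$. Poisson moments give $\sum_f EM_f^2=O(h^2)$ and $\sum_f EM_f^4=O(h^4)$. By independence and Lemma 2, $\|D(u)\|_4=O(h)$.

Let $t_i=(t-ih)^+$. If $t_i>0$ and $t_{i+1}\le s\le t_i$, then monotonicity and (3) bound the bracket in $U(t)$ by

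$$D(t)+h+D(t_{i+1})-(1-\rho)ih.$$

For $i\ge1$ we have $E[(D(t_{i+1})-(1-\rho)ih)^+]=O(h/i^3)$, which is summable. The term $i=0$ is $O(h)$. Finally, the maximum in $U(t)$ is at most $(\sum_f M_f^2)^{1/2}$. ∎

## IV. Lightest-Prefix Coalescing

### A. Operation

Whenever the system is empty, the interface takes a vacation of fixed length $V$. It then transmits until the system is empty again. If nothing has arrived, the next vacation starts at once. These cycles are i.i.d. with mean length $L=V/(1-\rho)$, so (1) holds exactly.

Before each transmission, every backlogged flow receives an *index*. This is the largest ratio of frame count to total size over the nonempty prefixes of its waiting frames. The head frame of a flow with the largest index is sent.

We also allow a flow to be *averaged*. Its index is then computed with the nominal size $\bar S_f$ for every frame. For the other flows, nominal and actual sizes coincide.

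### B. Average Queuing Delay

**Theorem 1.** *In the model of Sect. III, average the flows with $\lambda_f>V^{-1/2}$. For large $V$, the coalescer has $\overline W\le\mathcal W(V)+O(V^{3/4})$. Consequently, for large $\tau$,*

$$T^*_{\rm off}(\tau)\ge V_\tau-O(\tau^{3/4}).$$

*Proof.* Consider a cycle starting at time zero. Put

$$\Xi_f=\max_{k\le N_f(2L)}|\Sigma_f(k)-k\bar S_f|,\qquad \Xi=\sum_{f\text{ averaged}}\Xi_f.$$

In the rest of this proof, $Z_f$, $\kappa_f$, $\hat R$ and $U$ refer to nominal sizes, while $\hat q$ refers to actual sizes. The nominal traffic also consists of independent Poisson flows with load $\rho$.

Fix $t\le2L$ in the busy part of the cycle. Let $\eta$ be the smallest index with which a transmission has started by time $t$. Let $s\le t$ be the last start with this index, and let $f_0$ be its flow. Let $k_f^-$ count the frames of flow $f$ started strictly before $s$, and $k_f$ those started by $t$.

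First, $k_f^-$ maximizes $Z_f$ on $[0,N_f(s)]$. No later point is higher, because all indices at time $s$ are at most $\eta$. Every earlier point $k$ is followed in this range by a point at least as high, because frame $k+1$ started with index at least $\eta$.

Let $m_f$ be the first maximizer of $Z_f$ on $[0,N_f(t)]$ with $m_f\ge k_f^-$. For $f=f_0$, require $m_f>k_f^-$. There are two cases.

- If the maximum has increased since time $s$, then $m_f=\kappa_f(t,\eta)$, while $k_f^-\ge\kappa_f(s,\eta)$.
- Otherwise $m_f=k_f^-$ for $f\ne f_0$. For $f_0$ the required maximizer exists, because its index at time $s$ is exactly $\eta$. It equals $k_f^-+1$ if the nominal size is constant.

So the frames in the ranges $(k_f^-,m_f]$ have total nominal size at most $U(t)+(t-s)$.

We have $k_f\le m_f$, since otherwise frame $m_f+1$ would start after $s$ with index at most $\eta$. The frames started in $[s,t]$ have nominal size at least $t-s-2\Xi$. Subtracting,

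$$a\sum_f(m_f-k_f)\le U(t)+2\Xi.\tag{5}$$

The frames started by $t$ have nominal size at least $t-V-\Xi$, and averaging changes $\hat\psi$ by at most $\Xi/a$. Using $Q(t)=N(t)-\sum_fk_f$ and the price $\eta$ in (2), we obtain

$$Q(t)\le\hat q(t,t-V)+\Pi+2\Xi/a,\qquad \Pi=\sum_f[Z_f(m_f)-Z_f(k_f)].\tag{6}$$

Inequalities (5) and (6) hold for any choice of averaged flows. Clearly $\Pi\le\sum_f(m_f-k_f)$.

With the stated choice, at most $\lambda\sqrt V$ flows are averaged. Since $E\Xi_f=O(\sqrt{\lambda_fV})$, Cauchy–Schwarz gives $E\Xi=O(V^{3/4})$. Lemma 3(b) with $K=\sqrt V$ gives $EU(t)=O(V^{3/4})$.

During the vacation, $Q(t)=\hat q(t,0)$. By (5), (6) and Lemma 3(a), the expected waiting accumulated in the cycle up to time $2L$ is thus at most $c(V)+O(V^{7/4})$.

The cycle lasts beyond $t\ge2L$ only if $X(t)\ge t-V\ge(1+\rho)t/2$. This has probability $e^{-\Omega(t)}$, so later times contribute $O(1)$. Dividing by $\lambda L$ proves the delay bound. By Lemma 1, the target is met with $V=V_\tau-C\tau^{3/4}$ for a large constant $C$. ∎

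## V. Lower Bound for Energy Consumption with Flow-Ordered Service

Inequality (2) describes one vacation that starts with an empty buffer. A general controller can carry long frames over several vacations and send short ones in their place. To cover this, we charge each frame to a single vacation.

**Theorem 2.** *In the model of Sect. III and for large $V$, every causal controller with $\ell\ge(1-\rho)(1-\Delta/V)$ has $\overline W\ge\mathcal W(V)-O(\sqrt V)$. Consequently, for large $\tau$,*

$$T^*_{\rm off}(\tau)\le V_\tau+O(\sqrt\tau).$$

*Proof.* Assume $\overline W<\infty$. Give the $j$-th vacation color $j$, and give color $0$ to awake time without transmission. Each frame takes the color of the instant at which it arrives. Its transmission interval takes that same color.

We may generate the traffic from independent copies of the arrival process, one per color, advancing each copy only while its color is current. Colors change at stopping times, finitely often in bounded intervals. By the strong Markov property, this construction has the original law. Copy $j$ is independent of the history up to the start of vacation $j$.

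On its own clock, color $j\ge1$ consists of a vacation of length $v_j$ followed by back-to-back transmissions of its own frames. These frames respect the order of every flow. Let $C_j$ be the integral, on that clock, of the number of color-$j$ frames present.

By Lemma 1, we can choose a constant $\Lambda$ with $\lambda\Lambda V/8\ge c'(V)$. With $L=V/(1-\rho)$, define from copy $j$

$$H=\sup_{u\le\Lambda L}|X(u)-\rho u|,\qquad Y=\sup_{u\ge0}\big(\lambda u/2-N(u)\big),$$

$$\mathcal E_j=\int_0^{\Lambda L}\big(\delta(u)+H/a\big)\,du+2Y^2/\lambda.$$

The variable $Y$ has an exponential tail and $EH=O(\sqrt V)$. Lemma 3(a) therefore gives $E\mathcal E_j\le C_1V^{3/2}$ for a constant $C_1\ge1$.

Put $\theta=Vc'(V)-c(V)\ge0$. We claim that

$$C_j\ge c'(V)\,v_j-\theta-\mathcal E_j\tag{7}$$

if $v_j>\Lambda V$, or if the vacation is over and all frames of color $j$ have been sent.

If $v_j>\Lambda V$, the vacation alone contributes at least

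$$\lambda v_j^2/4-Yv_j\ge\lambda v_j^2/8-2Y^2/\lambda\ge c'(V)v_j-\mathcal E_j.$$

Otherwise, let $u_0$ be the time on its own clock at which the color ends. Before $u_0$, by (2), at least $q(u,(u-v_j)^+)-\delta(u)$ of its frames are present. At the end, $X(u_0)=u_0-v_j$. Hence, for $u_0\le u\le v_j/(1-\rho)$,

$$q(u,u-v_j)\le\frac{v_j-(1-\rho)u_0}a=\frac{\rho u_0-X(u_0)}a\le\frac Ha.$$

Integrating gives $C_j\ge c(v_j)-\mathcal E_j$, and convexity gives (7).

Now stop the system at time $t$, truncating $C_j$ and $v_j$ there. Let $n(t)$ count the vacations started. At most $Q(t)+2$ colors are unfinished, and each violates (7) by at most $\Lambda Vc'(V)$. The event $\{j\le n(t)\}$ is independent of $\mathcal E_j$. With $\theta_1=\theta+C_1V^{3/2}$, summing over colors yields

$$E\int_0^t(Q(u)+1)\,du\ge c'(V)\,E\sum_jv_j-\theta_1En(t)-\Lambda Vc'(V)\big(EQ(t)+2\big).$$

Since $\overline W<\infty$, there are times $t\to\infty$ along which $EQ(t)$ is bounded. Pass to a subsequence on which $E\sum_jv_j/t\to y$ and $En(t)/t\to\nu$. Conservation of work gives $y\le1-\rho$, and the transitions give $\ell\le y-\Delta\nu$. Thus

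$$\lambda\overline W+1\ge c'(V)\,y-\theta_1(y-\ell)/\Delta.$$

For large $V$ we have $\theta_1\ge V^{3/2}\ge\Delta c'(V)$, so the right side is smallest at $y=1-\rho$. Using the assumption on $\ell$,

$$\lambda\overline W+1\ge(1-\rho)\big(c'(V)-\theta_1/V\big)=\lambda\mathcal W(V)-O(\sqrt V).$$

By Lemma 1, this is incompatible with $\overline W\le\tau$ when $V=V_\tau+C\sqrt\tau$ and $C$ is a large constant. ∎

## VI. Evaluation

### A. The Largest Possible Improvement

Let $S$ be the size of a random frame of the aggregate traffic. Put

$$\rho(\eta)=\lambda E[S;\,\eta S<1],\qquad h(p)=\frac p{1-p},\qquad \beta=\frac{1-\rho}\lambda\int_0^{1/a}h(\rho(\eta))\,d\eta.$$

**Theorem 3.** *In the model of Sect. III and for large $\tau$,*

$$T^*_{\rm off}(\tau)\le2\tau/\beta+O(\sqrt\tau)\le2G\tau+O(\sqrt\tau).$$

*If every flow has a constant size, or if $\tau\max_f\lambda_f\to0$, then $T^*_{\rm off}(\tau)\sim2\tau/\beta$. The value $1/\beta=G$ is attained by two flows of sizes $a$ and $b$, the first with load $\rho/(1+\sqrt{r(1-\rho)})$.*

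*Proof.* The maximum of a walk is at most the sum of its positive steps, so

$$\psi(t,\eta)\le\lambda t\,E[(1-\eta S)^+].$$

Equality holds when each flow has a constant size. In general, the difference is at most $\sum_f(\lambda_ft)^2$, which bounds the expected number of frames in flows with two or more arrivals.

Substituting this upper bound for $\psi$ replaces $R$ by $t\rho(\eta)$. The root in Lemma 1 becomes $vh(\rho(\eta))$, and $\mathcal W(v)$ becomes $\beta v/2$. So $\mathcal W(v)\ge\beta v/2$, with asymptotic equality for $v=\Theta(\tau)$ in the two stated cases. Theorems 1 and 2 give the claims about $2\tau/\beta$.

It remains to minimize $\beta$. We have $\int_0^{1/a}\rho(\eta)\,d\eta=\lambda$, and $\rho(\eta)=\rho$ for $\eta<1/b$. The case $r=1$ is immediate. Otherwise let $p$ be the mean of $\rho(\eta)$ on $[1/b,1/a]$. Jensen's inequality gives

$$\beta\ge(1-\rho)\,\frac{h(\rho)+(r-1)h(p)}{\rho+(r-1)p}.\tag{8}$$

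Equality holds when all sizes are $a$ or $b$ and the short frames carry load $p$.

Set $e=\sqrt{1-\rho}$ and $u=(1+e\sqrt r)/(e(\sqrt r+e))$. Direct substitution and the arithmetic–geometric mean inequality give, respectively,

$$h(\rho)=u^2\rho+(r-1)(u-1)^2,\qquad h(p)\ge u^2p-(u-1)^2.$$

Hence $\beta\ge(1-\rho)u^2=1/G$, with equality at $p=1-1/u=\rho/(1+e\sqrt r)$. ∎

### B. Statistically Identical Flows

If all flows have the same size distribution, a static priority among them cannot change the average delay. The scheduler can still exploit random runs of short frames. For a standard Brownian motion $B$, define

$$g(p)=\inf_{z\in\mathbb R}\Big[E\max_{u\le1}(B(u)+zu)-zp\Big],\qquad J(\rho)=\int_{1-\rho}^1\sqrt y\;g\!\left(\frac{y-1+\rho}{\rho y}\right)dy.$$

For $0<p<1$ the bracket is positive and tends to infinity with $|z|$, so $J(\rho)>0$.

**Theorem 4.** *Fix $\lambda$ and a size distribution on $[a,b]$ with mean $\bar S<1/\lambda$ and standard deviation $\sigma_S>0$. Split this traffic into $F$ identical Poisson flows, and let $\tau\to\infty$.*

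*(a) If $F\to\infty$ and $F=o(\tau)$, then*

$$T^*_{\rm off}(\tau)=2\tau+(2+o(1))\,J(\rho)\,\frac{\sigma_S}{\bar S}\sqrt{\frac{2F\tau}{\lambda(1-\rho)}}.$$

*Lightest-prefix coalescing without averaged flows attains this value.*

*(b) For fixed $F\ge2$, $T^*_{\rm off}(\tau)=2\tau+\Theta(\sqrt\tau)$.*

Constants here may also depend on the size distribution and, in (b), on $F$.

*Proof.* We first evaluate $\mathcal W(V)$ for $V=\Theta(\tau)$. Put $n=\lambda L/F$ and $\epsilon=\sigma_S/(\bar S\sqrt n)$. From (4),

$$\mathcal W(V)=\frac V2-\frac1{\lambda L}\int_V^L\gamma(t)\,dt,\qquad \gamma(t)=\min_\eta\big[(\eta-1/\bar S)(t-V)+\psi(t,\eta)\big].$$

On this range $\gamma(t)\ge0$, because $\psi\ge t(\lambda-\eta\rho)^+$. Also $\gamma(t)\le\psi(t,1/\bar S)=O(\sqrt{FV})$, by Doob's inequality.

Take $t=yL$ and $\eta=(1-z\epsilon)/\bar S$, and put $d=(y-1+\rho)/\rho$. Since $n\to\infty$, Donsker's theorem and Doob's inequality show that the bracket in $\gamma$, divided by $\lambda L\epsilon$, converges to

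$$E\max_{u\le y}(B(u)+zu)-zd.$$

These functions of $z$ are convex, and the limit is coercive for $0<d<y$. Their minima therefore converge, and by Brownian scaling the limiting minimum is $\sqrt y\,g(d/y)$. Dominated convergence yields

$$\mathcal W(V)=\frac V2-(J(\rho)+o(1))\frac{\sigma_S}{\bar S}\sqrt{\frac{FV}{\lambda(1-\rho)}}.\tag{9}$$

With Theorem 2, this proves the upper bounds in (a) and (b).

To attain (a), run the coalescer without averaged flows. Let $\mathcal R(t)=(Q(t)-\hat q(t,t-V))^+$ during the busy part of the cycle, and zero otherwise. Taking the price $1/\bar S$ in (2) shows that $\mathcal R(t)\le2\sum_f\Xi_f/\bar S$ for $t\le2L$. This bound has $L^2$ norm $O(\sqrt{FV})$.

We show that $\mathcal R(yL)/\sqrt{FV}\to0$ in probability for $y\in(1-\rho,2)$, $y\ne1$. If $y>1$, the cycle has ended with probability tending to one. If $y<1$, we use (5) and (6) with $\Xi=0$. Lemma 3(b) with $K=\lambda V/F$ gives $EU(t)=O(V/\sqrt F)$. Write

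$$\Pi=(1-\eta\bar S)\sum_f(m_f-k_f)-\eta\sum_f\xi_f,$$

where $\xi_f$ is the sum of the centered sizes in $(k_f,m_f]$.

For the first term, recall that $Z_f(N_f(s))\le Z_f(k_f^-)$. Hence

$$(1-\eta\bar S)\sum_f(N_f(s)-k_f^-)\le2\eta\sum_f\Xi_f.$$

The sum on the left is at least $(X(s)-s+V)/b$. With probability tending to one, this exceeds $(1-y)V/(2b)$ for all $s\le yL$. The positive part of the first term is therefore $O_P(\sqrt V)$.

For the second term, fix $\zeta>0$. Let $\omega_f$ be the largest absolute centered sum of at most $\zeta n$ consecutive sizes among the first $N_f(2L)$. By (5), at most $U(t)/(a\zeta n)$ flows have $m_f-k_f>\zeta n$. Thus

$$\sum_f|\xi_f|\le\sum_f\omega_f+2\Big(\frac{U(t)}{a\zeta n}\sum_f\Xi_f^2\Big)^{1/2}.$$

The last term is $O_P(F^{1/4}\sqrt{V/\zeta})$. By Donsker's theorem and Doob's inequality, $\limsup E\sum_f\omega_f/\sqrt{FV}$ tends to zero with $\zeta$. This proves the convergence in probability.

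The $L^2$ bound now gives $E\int_0^{2L}\mathcal R\,dt=o(V\sqrt{FV})$. The end of the proof of Theorem 1 then yields $\overline W\le\mathcal W(V)+o(\sqrt{FV})$, and (9) completes (a).

For the lower bound in (b), use fixed vacations. Every work-conserving order that ignores sizes gives the same law for the queue length, and hence the FIFO delay $V/2+O(1)$ [12]. Put $k=\lfloor\lambda V/(2F)\rfloor$. With probability tending to one, flows 1 and 2 each hold at least $k$ frames at wake-up. One such order then sends the first $k$ frames of flow 1, the first $k$ of flow 2, and the rest in FIFO order.

Swap the two groups whenever the second is lighter. This saves

$$(1+o(1))\,k\,E[(\Sigma_1(k)-\Sigma_2(k))^+]=\Theta(V^{3/2})$$

units of waiting per cycle, or $\Theta(\sqrt V)$ per frame. ∎

### C. Comparison with the FIFO Bound

The bimodal traffic in [1] has 54% of frames with 100 bytes and the rest with 1500 bytes, so $r=15$. If the two sizes belong to different Poisson flows, (8) holds with equality. The table shows the limit of $T^*_{\rm off}/(2\tau)$.

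| Load $\rho$ | 0.1 | 0.3 | 0.5 | 0.7 | 0.9 |
|---|---|---|---|---|---|
| Mix of [1], $1/\beta$ | 1.05 | 1.17 | 1.32 | 1.53 | 1.82 |
| Best mix, $G$ | 1.06 | 1.23 | 1.50 | 2.01 | 3.55 |

This example can also be evaluated at finite targets. The scheduler gives static priority to short frames, and the formula of [8] for repeated vacations of length $V$ reduces to

$$\overline W=\beta\left(\frac V2+\frac{\lambda E[S^2]}{2(1-\rho)}\right).$$

For Poisson arrivals, the bound of [1, Sect. VII] is

$$\overline T_{\rm off}<A-\Delta+\sqrt{A^2+2\sigma_S^2+\frac{2+(1-\rho)^2}{\lambda^2}},\qquad A=\tau+\frac{2-\rho}\lambda-\frac{1+\lambda^2\sigma_S^2+(1-\rho)^2}{2\lambda(1-\rho)}.$$

At 10 Gb/s with $\rho=0.5$, $\Delta=7.36$ µs and $\varphi_{\rm off}=0.1$, the two formulas give the following values.

| $\tau$ (µs) | Sleep bound of [1] (µs) | Sleep achieved (µs) | Energy bound of [1] | Energy achieved |
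|---|---|---|---|---|
| 16 | 24.8 | 33.8 | 0.653 | 0.631 |
| 32 | 56.8 | 76.0 | 0.602 | 0.590 |
| 64 | 120.7 | 160.5 | 0.576 | 0.570 |

An ideal interface consumes 0.55. The excess over that value is 22–24% below the FIFO bound, although every flow is delivered in order.

## VII. Recommendations

For Poisson flows and large targets, the results support the use of a timer recommended in [1]. A fixed sleeping time remains optimal to first order when flows may be interleaved.

The remaining gain comes from the scheduler. Since $G\le1/(1-\rho)$, it is small on lightly loaded links. At moderate and high loads, two priority queues suffice when there are two frame sizes and they belong to different flows. When sizes are mixed within flows, lightest-prefix scheduling attains the limit given by (3) and (4) to first order.

These gains concern the average delay. Vacations become longer and long frames may be overtaken, so a limit on the maximum delay must be imposed separately.

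## VIII. Conclusions

For independent Poisson flows with bounded sizes and large delay targets, we have determined to first order the best sleeping time of a causal EEE controller that preserves order within flows. It can exceed $2\tau$ by the factor $G$, and asymptotically by no more. For many identical flows with variable sizes and $F=o(\tau)$, we have also determined the second term.

The general error terms $O(\sqrt\tau)$ and $O(\tau^{3/4})$ do not match, and for a single flow they are coarser than the constant-order analysis of [1]. Closing that gap, treating non-Poisson arrivals and adding a maximum delay constraint remain open.
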